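# When Does SGD Outperform Kernel Methods? A Sharp Step-Size Threshold in the Spiked Covariates Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the spiked covariates model, the data have larger variance along an unknown subspace of dimension $d_0=d^\eta$. Kernel ridge regression needs $d_{\rm eff}^{\,\ell}$ samples to learn a degree-$\ell$ polynomial on this subspace, and the effective dimension $d_{\rm eff}$ is close to $d$ when the spike is weak. Two-layer networks are known to approximate such functions at a cost governed by $d_0$. Does training realize this advantage?

We determine the limiting test error of a wide sigmoidal network trained by mini-batch SGD, for every square-integrable target and every polynomially large spike that leaves $d_{\rm eff}\gg d_0$. Both layers start from the standard random initialization and share one constant step size. Below an explicit critical step size, the network has the learning curve of the kernel method. In an interval above it, $d_{\rm eff}$ is replaced by $d_0$: every degree-$\ell$ polynomial on the subspace is learned in polynomial time from $\max(d_0^\ell,d_{\rm eff})\,d^{\epsilon}$ samples. For $n\gg d_{\rm eff}$ this curve is Bayes optimal under rotation-invariant priors, even among estimators that are given the subspace.

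## 1 Introduction

Consider the problem of estimating a function $f_*$ on $\mathbb R^d$ from $n$ independent noisy evaluations $(x_i,y_i)$, using a two-layer neural network (NN)
$$
f(x;a,W)=\sum_{j=1}^N a_j\,\sigma(\langle w_j,x\rangle).
$$
When $N$ is large and the steps are small, stochastic gradient descent (SGD) barely moves the weights $w_j$, and the network behaves as a kernel method [JGH18, COB19]. One would like to know for which data, and by how much, a trained network can do better.

Ghorbani, Mei, Misiakiewicz and Montanari [GMMM20] proposed the spiked covariates model as a setting for this question. The covariates have variance $r^2=d^\kappa$ along a subspace of dimension $d_0=d^\eta$, and variance one in the other directions. The target is an arbitrary function on that subspace. They proved that kernel ridge regression (KRR) fits exactly the degree-$\ell$ part of the target when $d_{\rm eff}^\ell\ll n\ll d_{\rm eff}^{\ell+1}$, where $d_{\rm eff}=\max(d_0,d/r^2)$. Their result on networks concerns approximation only: neurons placed inside the subspace achieve an error governed by $d_0$.

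This leaves the main comparison open. Later guarantees for training on spiked data concern targets that depend on one or a few directions [BES+23, MWSE23, MWE24]. In the original model the number of relevant directions grows polynomially, and the target has no further structure.

What is the test error of a trained network in this model?

### 1.1 Overview

We answer this question for sigmoidal networks with weight decay on the output layer. Suppose $d_0\ll d_{\rm eff}$, which is the case in which KRR is suboptimal. Up to factors $d^{\epsilon}$, the number of samples needed to learn all degree-$\ell$ polynomials on the subspace ($\ell\ge1$) is as follows.

| Method | Samples |
|---|---|
| KRR [GMMM20] | $d_{\rm eff}^{\,\ell}$ |
| SGD below the critical step size (Theorem 1(a)) | $d_{\rm eff}^{\,\ell}$ |
| SGD above the critical step size (Theorem 1(b)) | at most $\max(d_0^{\,\ell},d_{\rm eff})$ |
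| Any estimator, even given the subspace (Theorem 2) | at least $d_0^{\,\ell}$ |

For instance, take $\eta=2/5$, $\kappa=1/10$ and $\ell=4$, one of the settings simulated in [GMMM20]. The sample size drops from $d^{3.6}$ to the optimal $d^{1.6}$. Two facts are responsible.

*(1) An unstable step size performs power iteration.* Let $\mu(v)=\mathbb E\,\sigma(vG)$ with $G\sim\mathsf N(0,1)$. If the preactivations have standard deviation $v$, the largest curvature of the loss is about $N\mu(v)^2$. When the step size is too large for this curvature, the output oscillates with growing amplitude until the curvature drops. This is the catapult of [LBD+20]. For a biased sigmoid $\mu$ is decreasing, so lowering the curvature means increasing $v$. Each oscillation multiplies $w_j$ by roughly $I+c\,\Sigma$, where $\Sigma$ is the covariance of $x$ and $c>0$ depends on the amplitude. After $O(\log d)$ steps the spike dominates every preactivation. The labels only help to trigger the oscillation, and the neurons stay spread over the subspace.

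*(2) Symmetry distributes the errors.* We can locate the trained neurons only up to an error $d^{-c}$ with $c$ small. Fitting a degree-$\ell$ polynomial requires output weights that could amplify this error by $d_0^{\ell/2}$. However, the law of the error is rotation invariant. It is therefore shared equally among the roughly $d_0^\ell$ harmonics of degree $\ell$, which exactly cancels the amplification.

### 1.2 Notations and outline

Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. Constants $c,C>0$ do not depend on $d$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm.

Section 2 states the results, and Section 3 compares them with earlier work. The appendices contain the proofs.

## 2 Rigorous results for SGD-trained networks

### 2.1 The spiked covariates model

Fix $\eta,\kappa>0$ with $\eta+\kappa<1$. Let $d_0=\lfloor d^\eta\rfloor$, $d_1=d-d_0$ and $r=d^{\kappa/2}$, so that $d_{\rm eff}=d^{1-\kappa}$. For an unknown orthogonal matrix $[U|U^\perp]$ with $U\in\mathbb R^{d\times d_0}$, the samples are independent copies of
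$$
x=rUz_0+U^\perp z_1,\qquad y=f_*(x)+\varepsilon,\qquad z_i\sim{\rm Unif}\big(\mathbb S^{d_i-1}(\sqrt{d_i})\big).
$$
Here $z_0,z_1,\varepsilon$ are independent, and $\varepsilon\sim \mathsf N(0,\tau^2)$ with $\tau\ge0$ fixed. The target is any function with $\|f_*\|_{L^2}\le1$. It may depend on $d$, and on both $z_0$ and $z_1$.

For $k=(k_0,k_1)\in\mathbb Z_{\ge0}^2$, let $V_k$ be spanned by products of a spherical harmonic of degree $k_0$ in $z_0$ and one of degree $k_1$ in $z_1$. Then $L^2=\bigoplus_kV_k$. The dimension $B_k=\dim V_k$ is nondecreasing in each index, and $B_k\asymp d^{\eta k_0+k_1}$ for fixed $k$. We write $\mathsf P_k$ for the projection onto $V_k$, and $\mathsf P_{\mathcal Q}=\sum_{k\in\mathcal Q}\mathsf P_k$.

### 2.2 The training algorithm

Initialize independently $a_j^0\sim\mathsf N(0,1/N)$ and $w^0_j\sim\mathsf N(0,I_d/d)$. Split the sample into $M=\lceil\log d\rceil^2$ batches of size $b=n/M$, assumed to be an integer. Visit the batches cyclically, and let $\hat{\mathbb E}_t$ be the average over the batch used at step $t$. With $\hat R_t=\frac12\hat{\mathbb E}_t(f-y)^2$, iterate
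$$
W^{t+1}=W^t-\frac sN\nabla_W\hat R_t(a^t,W^t),\qquad 
a^{t+1}=(1-\omega_t)\,a^t-\frac sN\nabla_a\hat R_t(a^t,W^t).
$$
The step size parameter $s>0$ is a constant. The weight decay is a constant $\omega_t=\omega\in(0,1]$ during the first epoch, and $\omega_t=\lambda:=M^5/n$ afterwards. The estimator $\hat f$ is the last iterate after $n$ epochs, that is, at time $T=nM$. The algorithm receives no information about $U$ or $f_*$ beyond the sample.

**Assumption 1.** The activation is $\sigma(x)=\phi(x+\beta)$ with $\beta>0$. The function $\phi$ is odd, and $\phi'$ is a positive Schwartz function that is strictly decreasing on $[0,\infty)$.

Examples are $\phi=\tanh$ and $\phi={\rm erf}$.

**Assumption 2.** We have $n=d^{\gamma+o(1)}$ for a fixed $\gamma>1-\kappa$, and $(nd)^{70}\le N\le d^{O(1)}$.

The first condition says that $n\gg d_{\rm eff}$. Below this sample size, KRR fits only a constant.

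### 2.3 A sharp characterization of SGD

Let $\delta=\min\{\eta,\kappa,\gamma+\kappa-1\}$, and define
$$
s_c=\frac{2-\omega}{\mu(1)^2},\qquad s_{\max}=\frac{1-\omega+(1-\omega)^{-\delta/40}}{\mu(1)^2}.
$$
Always $s_{\max}>s_c$. Also $s_{\max}\to\infty$ as $\omega\to1$, and we set $s_{\max}=\infty$ for $\omega=1$.

**Theorem 1 (Test error of SGD).** *Let Assumptions 1 and 2 hold, and consider either of the following cases.*

*(a) $0<s<s_c$, and $\mathbb E\,\sigma^{(m)}(G)\ne0$ for all $m\geq 0$. Set $\vartheta=1-\kappa$.*

*(b) $s_c<s<s_{\max}$. Set $\vartheta=\eta$.*

*Let $\mathcal Q=\{k:\vartheta k_0+k_1<\gamma\}$. Suppose that $\mathsf P_kf_*=0$ whenever $\vartheta k_0+k_1=\gamma$. Then*
$$
\|\hat f-\mathsf P_{\mathcal Q}f_*\|_{L^2}=o_{\mathbb P}(1),\qquad\text{and hence}\qquad 
\|\hat f-f_*\|_{L^2}^2=\|\mathsf P_{\mathcal Q^c}f_*\|^2_{L^2}+o_{\mathbb P}(1).
$$

The condition on $f_*$ is vacuous outside a discrete set of exponents $\gamma$. By analyticity in $\beta$, the condition on $\sigma$ in (a) excludes only countably many biases. For $\omega=1$ the two cases cover every step size except $s_c$.

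In case (a), $\mathcal Q$ is the set of components learned by KRR [GMMM20, Theorem 1 and Appendix C]. In case (b), $\mathcal Q$ contains that set, and consists of the components whose dimension is polynomially smaller than $n$. Specializing to targets on the spike gives the following statement, in which $\mathsf P_{>\ell}$ projects onto degrees larger than $\ell$.

**Corollary 1.** *In case (b), let $f_*(x)=\varphi(U^{\mathsf T}x)$ and $\eta\ell<\gamma<\eta(\ell+1)$. Then*
$$\|\hat f-f_*\|_{L^2}^2=\|\mathsf P_{>\ell}f_*\|_{L^2}^2+o_{\mathbb P}(1).$$

This is the error of KRR applied to the hidden coordinates $z_0$ [GMMM21]. KRR applied to $x$ reaches this learning curve only for $\kappa\ge1-\eta$. The network reaches it for every $\kappa>0$, with no condition on the low-degree coefficients of $\varphi$.

### 2.4 Optimality

A dimension count shows that the curve in case (b) cannot be improved.

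**Theorem 2 (Lower bound).** *Let the components $\mathsf P_kf_*$ be independent and uniform on spheres of radii $\varrho_k$ in $V_k$, with finitely many $\varrho_k$ nonzero. Every estimator $\tilde f$, even one that knows $U$ and $(\varrho_k)$, satisfies*
$$
\mathbb E\|\tilde f-f_*\|^2_{L^2}\ge\sum_k\varrho_k^2\,(1-n/B_k)_+ .
$$

Under the hypotheses of Theorem 1(b), the right side equals $\|\mathsf P_{\mathcal Q^c}f_*\|_{L^2}^2-o(1)$. Thus the test error of one algorithm approaches the Bayes risk, in probability, for all these priors at once.

## 3 Discussion

The closest results on training concern a rank-one spike of size $d^\kappa$ and a single-index target. For $n\asymp d$, Ba et al. [BES+23] show that a gradient-trained network succeeds if $\kappa>1-1/k$. Here $k$ is the information exponent, the lowest degree present in the link function. Mousavi-Hosseini et al. [MWSE23] obtain a sample size independent of $k$ for sufficiently strong spikes, using normalized dynamics and training the layers separately. For multi-index targets, mean-field Langevin dynamics needs a number of samples nearly linear in an effective dimension, but the general bound on its computational cost is exponential in that dimension [MWE24]. The isotropic theory [DLS22, ABM23] also takes few relevant directions and relies on the structure of the target.

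These settings are not special cases of ours, since we take $d_0$ polynomially large. Theorem 1 differs from them in allowing any target and any small $\kappa>0$, in training the layers together, and in giving the exact limiting error.

Lewkowycz et al. [LBD+20] identified the catapult in linear networks, and conjectured that the best performance occurs in this phase. Later analyses treat quadratic models [ZLRB22, MCL23] and the probability of spikes under SGD [GH26]. Experiments link catapults to feature learning [ZLRB23]. Theorems 1 and 2 prove a version of the conjecture in a nonlinear high-dimensional model.

Alignment of first-layer weights with principal components, without informative labels, was studied in [MAT+20]. The learning curve of ridge regression on fixed random features, which underlies case (a), is known in related settings [MMM22]. Rotation invariance of a learning algorithm is a classical tool for lower bounds [Ng04], whereas we use it for an upper bound.

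The result has several limitations.

- The mechanism needs $\mu^2$ to be decreasing, which fails for ReLU. We therefore do not explain the particular simulations of [GMMM20].
- The proof uses the strong weight decay of the first epoch to damp the oscillation quickly.
- We have not optimized $s_{\max}$ or the exponent in the width.
- The learned features are essentially independent of the labels. For specially structured targets, such as a single neuron, methods that exploit the labels can beat the dimension count.

## A Preliminaries

The proof of Theorem 1 has three parts. Appendix B analyzes the catapult with all labels set to zero. Appendix C analyzes regression on the resulting features. Appendix D shows that the actual algorithm follows these two processes in turn.

We use the matrix Chernoff inequality [Tro12] in the following form. Let $\bar Z$ be the average of $m$ i.i.d. positive semidefinite $p\times p$ matrices of norm at most $R$.

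- If $\|\mathbb E\bar Z\|_{\rm op}=1$, then $\mathbb P(\|\bar Z\|_{\rm op}\ge2)\le pe^{-m/3R}$.
- If $\mathbb E\bar Z=I$, then $\mathbb P(\lambda_{\min}(\bar Z)\le1/2)\le pe^{-m/8R}$.

### A.1 Rescaled dynamics

Arrays indexed by neurons carry the norm $\|g\|^2=N^{-1}\sum_j|g_j|^2$ and the associated inner product. Let $\Pi$ be the projection of $\mathbb R^N$ onto the all-ones vector $\mathbf 1$. Write $\|p\|_t^2=\hat{\mathbb E}_tp^2$. Define
$$
\nu=r/N,\qquad g=ra,\qquad u_j=(u_{j0},u_{j1})=\big(rU^{\mathsf T}w_j,(U^\perp)^{\mathsf T}w_j\big).
$$
Then $h_j:=\langle w_j,x\rangle=\langle u_j,z\rangle$, where $z=(z_0,z_1)$.

Let $\Phi_W:\mathbb R^N\to L^2$ be the map $\Phi_Wg=N^{-1}\sum_jg_j\sigma(h_j)$. Let $\Phi_{t,W}$ be the same map into $L^2(\hat{\mathbb E}_t)$. Both have Hilbert–Schmidt norm at most $\sup|\sigma|$. With $F^t=\Phi_{W^t}g^t$, the algorithm reads
$$
\begin{aligned}
g^{t+1}&=(1-\omega_t)g^t-s\,\Phi_{t,W^t}^*(\Phi_{t,W^t}g^t-\nu y),\\
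rw_j^{t+1}&=rw_j^t-s\,g_j^t\,\hat{\mathbb E}_t\big[(F^t-\nu y)\,\sigma'(h_j)\,x/r\big].
\end{aligned}\tag{1}
$$

We have $|x|^2\le2d$, $\|\mathbb Exx^{\mathsf T}\|_{\rm op}=r^2$ and $b\ge d_{\rm eff}d^{c}$. By the Chernoff and Markov inequalities, w.h.p. $\|\hat{\mathbb E}_txx^{\mathsf T}\|_{\rm op}\le2r^2$ and $\|y\|_t\le M$ for all $t$. On this event, for all $p,W,W'$,
$$
|\hat{\mathbb E}_t[p\,x/r]|\le2\|p\|_t,\qquad \|\Phi_{t,W}-\Phi_{t,W'}\|_{\rm HS}+\|\Phi_{W}-\Phi_{W'}\|_{\rm HS}\le Cr\|W-W'\|. \tag{2}
$$
In particular,
$$
r\|W^{t+1}-W^t\|\le C\|g^t\|\,(\|g^t\|+\nu M).\tag{3}
$$

### A.2 The activation function

Let $\psi(v)=-\mu(v)\,\mathbb E\sigma''(vG)=-\mu(v)\mu'(v)/v$.

**Lemma 1.** *For $v\ge1$ we have $\mu(v)\asymp1/v$, $\mu'(v)<0$ and $cv^{-4}\le\psi(v)\le C/v$. For each $m\ge0$, we have $|\mathbb E\sigma^{(m)}(vG)|\ge c_mv^{-m-1}$ for all large $v$.*

*Proof.* Since $\phi$ is odd, $2\mu(v)=\mathbb E[\phi(vG+\beta)-\phi(vG-\beta)]$. The function $\phi(\cdot+\beta)-\phi(\cdot-\beta)$ is positive and integrable, so $\mu(v)\asymp1/v$. Pairing $G$ with $-G$ gives $\mu'(v)=\mathbb E[G\phi'(vG+\beta)]<0$.

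For $m\ge1$, let $H$ be the Hermite polynomial ${\rm He}_{m-1}$ times the Gaussian density. Integration by parts gives
$$\mathbb E\sigma^{(m)}(vG)=v^{-m}\int\sigma'(x)H(x/v)\,dx.$$
For odd $m$, we have $H(0)\neq0$ and $\int\sigma'>0$. For even $m$, we have $H(0)=0\ne H'(0)$ and $\int x\sigma'=-\beta\int\phi'\ne0$. Dominated convergence proves the last claim. The bounds on $\psi$ follow. ∎

### A.3 Concentration at initialization

Let $q_0=(d_0/d_{\rm eff})^{1/2}\le d^{-c}$, and let $e_{ji}=u^0_{ji}/|u^0_{ji}|$ for $i=0,1$. These directions are independent and uniform. Write $\Delta=d^{-\delta/3}$, and let $\Delta_0$ denote a deterministic quantity of size $d^{-\delta/2+o(1)}$. By Gaussian concentration, w.h.p., for all $j\ne m$ and $i=0,1$,
$$
\big||u_{j0}^0|/q_0-1\big|,\quad\big||u^0_{j1}|-1\big|,\quad|\langle e_{ji},e_{mi}\rangle|,\quad\Big|\frac1N\sum_{j'}e_{j'0}\Big|\ \le\ \Delta_0.\tag{4}
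$$

For $0<q\le e^{C\sqrt{\log d}}$, let $\bar W(q)$ be the weights with coordinates $\bar u_j=(qe_{j0},u_{j1}^0)$, and put $v=\sqrt{1+q^2}$. For fixed bounded Lipschitz functions $p_1,p_2$ and $j\ne m$, (4) implies
$$
\mathbb E_z\big[p_1(\langle\bar u_j,z\rangle)\,p_2(\langle\bar u_m,z\rangle)\big]=\mathbb Ep_1(vG)\,\mathbb Ep_2(vG)+O(\Delta).\tag{5}
$$
Indeed, $z_i$ is a standard Gaussian vector times a scalar that is within $O(d_i^{-1/2})$ of one in $L^2$. For Gaussian $z$, the two arguments have covariance $v^2(I_2+O(\Delta_0))$. The same argument proves (5) when $z_0$ is uniform in the ball of radius $\sqrt{d_0}$.

Apply (5) with $p_1=p_2=\sigma$, and use Hoeffding's inequality for each entry. For any $M$ deterministic values of $q$, w.h.p.,
$$
\|\Phi^*\Phi-\mu(v)^2\Pi\|_{\rm op}\le C\Delta\quad\text{for }\Phi=\Phi_{\bar W(q)}\text{ and for every }\Phi=\Phi_{t,\bar W(q)}.\tag{6}
$$
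Taking $q=q_0$ and using (2) and (4), we obtain
$$
\max_t\|\Phi_{t,W^0}^*\Phi_{t,W^0}-\mu(1)^2\Pi\|_{\rm op}\le d^{-c}.\tag{7}
$$

## B The catapult without labels

In this appendix $s_c<s<s_{\max}$. Then $\rho:=s\mu(1)^2-(1-\omega)>1$, and we can fix $\theta\in(1-\omega,1)$ such that
$$
\log\rho\le(\delta/40)\log(1/\theta).\tag{8}
$$
For $\xi\in\mathbb R$, the *label-free process* $(g^{t,\xi},W^{t,\xi})$ is the iteration (1) with the same covariates and the same $W^0$, but with $y=0$ and $g^{0,\xi}=\nu\xi\mathbf 1$. Here $\xi$ is deterministic. All estimates are uniform over $1/K\le|\xi|\le K$, for any fixed $K$.

### B.1 A scalar recursion

Starting from $q_0$ and $\chi_0=\nu\xi$, define
$$
\chi_{t+1}=\big(1-\omega-s\mu(v_t)^2\big)\chi_t,\qquad q_{t+1}=\big(1+s\psi(v_t)\chi_t^2\big)q_t,\qquad v_t=\sqrt{1+q_t^2}.
$$
The sequence $q_t$ is nondecreasing. Fix $q_*\in(0,1]$ such that $s\mu(v)^2-(1-\omega)\ge\sqrt\rho$ for $1\le v^2\le1+q_*^2$. Let $t_*$ be the first time at which $q_t>q_*$. Before $t_*$, each step multiplies $|\chi_t|$ by a factor in $[\sqrt\rho,\rho]$, so $t_*$ is finite.

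Put $\Gamma_*=|\chi_{t_*}|$, and define the envelope
$$
\Gamma_t=|\chi_t|\quad(t\le t_*),\qquad\Gamma_t=\rho\,\theta^{\,t-t_*-1}\Gamma_*\quad(t>t_*).
$$
Let $t_2$ be the first time after $t_*$ at which $\Gamma_t\le N^{-1/4}$. We will repeatedly use the following elementary estimate, valid for fixed $x\in(0,1)$ and all $A\ge2$:
$$
\sum_{m\ge0}\log(1+Ax^m)=\frac{(\log A)^2}{2\log(1/x)}+O(\log A).\tag{9}
$$

**Lemma 2.** *For large $d$, the following hold.*

*(i) $\log\Gamma_*\ge c\sqrt{\log d}$, $\ (\log\Gamma_*)^2\le(\frac12+o(1))\log\rho\,\log d$, and $t_2\le C\log d$.*

*(ii) $q_t\le C\Gamma_*^2$ for all $t$, and $q_t\ge c\,\Gamma_*^{1/2}$ for $t>t_*$.*

*(iii) $|\chi_t|\le\Gamma_t$, and $\Gamma_{t+1}/\Gamma_t\ge\max\{\theta,\ \|(1-\omega)I-s\mu(v_t)^2\Pi\|_{\rm op}\}$.*

*Proof.* For $t<t_*$ we have $\psi(v_t)\asymp1$. Therefore $q_{t_*-1}\le q_*<q_{t_*}$ gives
$$
\sum_{m=2}^{t_*}\log(1+c\,\Gamma_*^2\rho^{-2m})\le\log(q_*/q_0)\le\sum_{m\ge1}\log(1+C\Gamma_*^2\rho^{-m}).
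$$
The terms $m>t_*$ missing on the left sum to $O(1)$, since $\Gamma_*\rho^{-t_*}\le|\chi_0|\le1$. Also $c\log d\le\log(q_*/q_0)\le\frac12\log d$. Now (9) gives both bounds on $\Gamma_*$. The bound on $t_2$ follows from $\log N=O(\log d)$.

By Lemma 1, $q_{t_*+1}\ge q_{t_*}+c\,\Gamma_*^2q_{t_*}^{-3}\ge c\,\Gamma_*^{1/2}$. Hence $\mu(v_t)=o(1)$ uniformly over $t>t_*$, which gives (iii) for these times. For $t\le t_*$, (iii) follows from the definitions. Finally, Lemma 1 gives $q_{t+1}-q_t\le C\Gamma_t^2$, and $\sum_t\Gamma_t^2\le C\Gamma_*^2$. ∎

### B.2 The neurons follow the recursion

**Proposition 1.** *W.h.p., for all $t\le t_2$,*
$$
\max_j|g_j^{t,\xi}|\le C\Gamma_t,\qquad r\|W^{t,\xi}-\bar W(q_t)\|\le d^{-\delta/4}.
$$

By (2) and (6), it follows that for $\Phi=\Phi_{W^{t,\xi}}$ and for every $\Phi=\Phi_{t',W^{t,\xi}}$,
$$
\|\Phi^*\Phi-\mu(v_t)^2\Pi\|_{\rm op}\le Cd^{-\delta/4}.\tag{10}
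$$

*Proof.* We drop the superscript $\xi$. In the coordinates $u$, the second line of (1) becomes
$$
u_{j0}^{t+1}=u_{j0}^t-sg_j^t\,\hat{\mathbb E}_t[F^t\sigma'(h_j)z_0],\qquad u_{j1}^{t+1}=u_{j1}^t-sr^{-2}g_j^t\,\hat{\mathbb E}_t[F^t\sigma'(h_j)z_1].
$$

**Step 1. Sampling errors.** Since $t_2<M$, the batch at step $t\le t_2$ is independent of the current weights. Apply the bounded differences inequality and a union bound over $j,m,t$. W.h.p., each vector $\hat{\mathbb E}_t[\sigma(h_m)\sigma'(h_j)z_i]$ is within $C\sqrt{d_i\log d/b}$ of its conditional mean. This deviation is at most $q_0\Delta_0$ for $i=0$, and at most $r\Delta_0$ for $i=1$. The mean has norm at most $C\le r\Delta_0$, by Bessel's inequality.

The rest of the proof is deterministic. Define
$$
X_t=\|g^t-\chi_t\mathbf 1\|/\Gamma_t,\qquad Y_t=\|(u^t_{j0}-q_te_{j0})_j\|/q_t .
$$
Then $X_0=0$ and $Y_0\le\Delta$. Assume inductively that $X_{t'}\le1$ for all $t'\le t$.

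**Step 2. Output weights and noise coordinates.** We have $\|g^{t'}\|\le2\Gamma_{t'}$, so $|g_j^{t'+1}|\le(1-\omega)|g_j^{t'}|+C\Gamma_{t'}$. Since $\Gamma_{t'+1}\ge\theta\Gamma_{t'}$ and $\theta>1-\omega$, this gives $\max_j|g^t_j|\le C\Gamma_t$.

By Step 1, $r|u_{j1}^t-u_{j1}^0|\le C\Delta_0\sum_{t'}\Gamma_{t'}^2\le\Delta$. Therefore
$$
r\|W^t-\bar W(q_t)\|\le\Delta+q_tY_t.\tag{11}
$$
Combining (1), (2), (6), (11) and Lemma 2(iii), we get
$$
X_{t+1}\le X_t+C(\Delta+q_tY_t).\tag{12}
$$

**Step 3. Signal coordinates.** Let $\tilde{\mathbb E}$ denote expectation over $z$ with $z_0$ uniform in the ball of radius $\sqrt{d_0}$. The divergence theorem gives $\mathbb E[p(z)z_0]=\tilde{\mathbb E}[\nabla_{z_0}p]$. Hence
$$
\mathbb E_z[\sigma(h_m)\sigma'(h_j)z_0]=A_{jm}u_{j0}+A'_{jm}u_{m0},
$$
where $A_{jm}=\tilde{\mathbb E}[\sigma(h_m)\sigma''(h_j)]$ and $A'_{jm}=\tilde{\mathbb E}[\sigma'(h_m)\sigma'(h_j)]$. These coefficients are bounded and $C$-Lipschitz in $(u_j,u_m)$. At $\bar W(q_t)$ and for $j\ne m$, (5) shows that they are within $O(\Delta)$ of the constants $-\psi(v_t)$ and $(\mathbb E\sigma'(v_tG))^2$.

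By Step 1, the vector $D_j=\hat{\mathbb E}_t[F^t\sigma'(h_j)z_0]$ satisfies
$$
D_j=\frac1N\sum_mg_m\,(A_{jm}u_{j0}+A'_{jm}u_{m0})+O(\Gamma_tq_0\Delta).
$$
We make three replacements in turn, measuring the errors in $\|\cdot\|$.

1. Replacing each $u_{j0}$ by $q_te_{j0}$ costs $C\Gamma_tq_tY_t$.
2. Replacing $A,A'$ by the two constants costs $C\Gamma_tq_t(\Delta+q_tY_t)$, by (11). This includes the terms $m=j$.
3. Replacing $g_m$ by $\chi_t$ costs $C\Gamma_tq_tX_t$.

The $A'$ term is then $O(\Gamma_tq_t\Delta)$, by (4). What remains is $-\chi_t\psi(v_t)q_te_{j0}$. Multiply by $-sg_j$, use $\max_j|g_j|\le C\Gamma_t$, and replace $g_j$ by $\chi_t$ in the main term. The main term becomes $(q_{t+1}-q_t)e_{j0}$. Therefore
$$
Y_{t+1}\le Y_t+C\,\frac{q_t}{q_{t+1}}\,\Gamma_t^2\,\big(\Delta+X_t+(1+q_t)Y_t\big).\tag{13}
$$

**Step 4. Accumulating the errors.** Let $Z_t=\Delta+\max_{t'\le t}Y_{t'}$. By (12), both $X_t$ and $X_{t+1}$ are at most $C(1+q_t)Z_t\log d$. By (13),
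$$
Z_{t+1}\le(1+\epsilon_t)Z_t,\qquad\epsilon_t=C(1+q_t)\,\Gamma_t^2\,(q_t/q_{t+1})\log d.
$$

For $t<t_*$ we have $q_{t+1}/q_t\ge1+c\Gamma_t^2$, so $\epsilon_t\le C\min(\Gamma_t^2,1)\log d$. Only $O(\sqrt{\log d})$ of these times have $\Gamma_t^2\ge1/\log d$. The others contribute a geometric series. Hence $\sum_{t<t_*}\log(1+\epsilon_t)=o(\log d)$.

For $t\ge t_*$, Lemma 2 gives $\epsilon_t\le\Gamma_*^5\theta^{2(t-t_*)}$. By (8), (9) and Lemma 2(i),
$$
\sum_{t\ge t_*}\log(1+\epsilon_t)\le\frac{25(\log\Gamma_*)^2}{4\log(1/\theta)}+o(\log d)\le\Big(\frac{5\delta}{64}+o(1)\Big)\log d .
$$
Thus $Z_{t+1}\le d^{-\delta/3+5\delta/64+o(1)}$. We have $\frac13-\frac5{64}>\frac14$ and $q_t\le d^{o(1)}$. It follows that $X_{t+1}\le1$, which closes the induction, and (11) gives the claim. ∎

## C Regression on the limiting features

We treat the two cases of Theorem 1 together.

- In case (a), set $t_2=0$ and $W_\star=\bar W=W^0$.
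- In case (b), fix $\xi$, and set $W_\star=W^{t_2,\xi}$ and $\bar W=\bar W(q_{t_2})$.

Write $\Phi=\Phi_{W_\star}$, $\Phi_t=\Phi_{t,W_\star}$ and $f_{\mathcal Q}=\mathsf P_{\mathcal Q}f_*$. The batches $t_2\le t<M$ are independent of $W_\star$, and we call them *fresh*. By (7), (10) and Lemmas 1 and 2, w.h.p.,
$$
s\max_t\|\Phi_t\|_{\rm op}^2\le2-\omega-c,\qquad\text{and in case (b)}\quad\|\Phi\|_{\rm op}\le e^{-c\sqrt{\log d}}.\tag{14}
$$

### C.1 What the features can represent

**Proposition 2.** *We have $\mathbb E\|\Phi^*(f_*-f_{\mathcal Q})\|^2\le d^{-c}/n$. Moreover, there is a random $\alpha_*\in\mathbb R^N$ such that, w.h.p.,*
$$
\lambda\|\alpha_*\|^2+\|\Phi\alpha_*-f_{\mathcal Q}\|_{L^2}^2+\max_t\|\Phi_t\alpha_*-f_{\mathcal Q}\|_t^2\le d^{-c}.
$$

*Proof.* **Step 1. The features $\bar W$.** Their neurons are i.i.d., of the form $(R_0e_{j0},R_1e_{j1})$, with radii independent of the directions. For $p\in V_k$, define $Jp\in\mathbb R^N$ by $(Jp)_j=p(\sqrt{d_0}e_{j0},\sqrt{d_1}e_{j1})$. Averaging over the directions, the Funk–Hecke formula gives
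$$
\mathbb E_e\big[(Jp)_j\,\sigma(\langle\bar u_j,z\rangle)\big]=\Lambda_k\,B_k^{-1/2}\,p(z).
$$
Here $\Lambda_k=\Lambda_k(R_0,R_1)$ is the $k$-th orthonormal Gegenbauer coefficient of $\sigma(R_0S_0+R_1S_1)$, and $S_i$ is one coordinate of $z_i$. In particular $|\Lambda_k|\le\sup|\sigma|$. As in [GMMM20], Rodrigues' formula and integration by parts give
$$
\Lambda_k=c_{k,d}\,R_0^{k_0}R_1^{k_1}\,\mathbb E\Big[\sigma^{(k_0+k_1)}(R_0S_0+R_1S_1)\prod_{i=0,1}(1-S_i^2/d_i)^{k_i}\Big],
$$
with $c_{k,d}\to(k_0!k_1!)^{-1/2}$. Let $\bar\Lambda_k$ be the average of $\Lambda_k$ over the radii.

In case (a), $R_0/q_0$ and $R_1$ converge to one in all moments. For fixed $k$, this gives
$$
\bar\Lambda_k^2\asymp\mathbb E\Lambda_k^2\asymp q_0^{2k_0},\qquad B_k/\bar\Lambda_k^2\asymp d^{(1-\kappa)k_0+k_1}.\tag{15}
$$
In case (b), $R_0=q_{t_2}$ tends to infinity and is $d^{o(1)}$. The expectation in the formula for $\Lambda_k$, averaged against $R_1^{k_1}$, equals $\mathbb E\sigma^{(k_0+k_1)}(v_{t_2}G)+O(d^{-c})$. Lemma 1 then gives $|\bar\Lambda_k|\ge d^{-o(1)}$.

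In both cases $B_k/\bar\Lambda_k^2\le nd^{-c}$ on the finite set $\mathcal Q$. Define
$$
\alpha_*=\sum_{k\in\mathcal Q}\frac{\sqrt{B_k}}{\bar\Lambda_k}\,J\,\mathsf P_kf_* .
$$
Then $\mathbb E\|\alpha_*\|^2\le nd^{-c}$. The function $\Phi_{\bar W}\alpha_*$ is an average of $N$ i.i.d. functions with mean $f_{\mathcal Q}$, and it is independent of the data. Its mean squared distance from $f_{\mathcal Q}$ is therefore at most $Cn/N$, in $L^2$ and on every batch. By Markov's inequality, this proves the second claim in case (a).

For the first claim in case (a), the Funk–Hecke formula gives
$$\mathbb E\|\Phi^*p\|^2=\sum_k\|\mathsf P_kp\|_{L^2}^2\,\mathbb E\Lambda_k^2/B_k.$$
Take $p=f_*-f_{\mathcal Q}$. Use (15) for the finitely many $k$ with $\eta k_0+k_1\le\gamma+1$. Use $|\Lambda_k|\le C$ for the others.

**Step 2. Symmetry.** It remains to treat case (b). Apply an element of $O(d_0)\times O(d_1)$ to all the $x_i$ and all the $w_j^0$. This preserves their joint law. It also rotates $W_\star$ and $\bar W$ by the same element, because the label-free process does not involve $f_*$.

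The spaces $V_k$ are pairwise inequivalent irreducible representations of this group. By Schur's lemma, any bounded random nonnegative quadratic form $\mathsf S$ with invariant law satisfies
$$
\mathbb E\,\mathsf S(p)=\sum_k\|\mathsf P_kp\|_{L^2}^2\,\frac{\mathbb E\,{\rm Tr}(\mathsf S|_{V_k})}{B_k}.\tag{16}
$$
First take $\mathsf S(p)=\|\Phi^*p\|^2$, whose trace is at most $C$. Every component of $f_*-f_{\mathcal Q}$ has $B_k\ge nd^c$. This proves the first claim.

**Step 3. From $\bar W$ to $W_\star$.** Fix $k\in\mathcal Q$, and consider the invariant event
$$\mathcal A=\big\{r\|W_\star-\bar W\|\le d^{-\delta/4},\ \ \|J|_{V_k}\|_{\rm op}\le2,\ \ \max_t\|\hat{\mathbb E}_txx^{\mathsf T}\|_{\rm op}\le 2r^2\big\}.$$
It has high probability. For the second condition, use the Chernoff inequality: the squares of an orthonormal basis of $V_k$ sum to $B_k\le n$ at every point.

On $V_k$, take $\mathsf S(p)=1_{\mathcal A}\|(\Phi-\Phi_{\bar W})Jp\|_{L^2}^2$. By (2), its trace is at most $Cd^{-\delta/2}$. Hence (16) gives
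$$
\mathbb E\,\mathsf S\Big(\frac{\sqrt{B_k}}{\bar\Lambda_k}\mathsf P_kf_*\Big)\le\frac{B_k}{\bar\Lambda_k^2}\cdot\frac{Cd^{-\delta/2}}{B_k}\le d^{-\delta/2+o(1)}.
$$
The same argument applies to $1_{\mathcal A}\|(\Phi_t-\Phi_{t,\bar W})Jp\|_t^2$ for every batch, fresh or not. Step 1 and Markov's inequality complete the proof. ∎

### C.2 The limit cycle

Consider the iteration with frozen features,
$$
\alpha^{t+1}=(I-H_t)\alpha^t+s\Phi_t^*y,\qquad H_t=\lambda I+s\Phi_t^*\Phi_t .
$$
By (14), $\lambda I\preceq H_t\preceq(2-\omega)I$, so each step contracts by a factor $1-\lambda$. There is therefore a unique $M$-periodic solution $\alpha_\circ^t$. It satisfies $\|\alpha_\circ^t\|\le CM/\lambda\le n$.

**Proposition 3.** *We have $\|\Phi\alpha_\circ^0-f_{\mathcal Q}\|_{L^2}=o_{\mathbb P}(1)$.*

*Proof.* Let $\tilde\alpha^t=\alpha_\circ^t-\alpha_*$. By Proposition 2, it suffices to show that $\|\Phi\tilde\alpha^0\|_{L^2}=o_{\mathbb P}(1)$.

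**Step 1. An energy inequality.** We have
$$\tilde\alpha^{t+1}=(I-H_t)\tilde\alpha^t+\zeta_t,\qquad\zeta_t=s\Phi_t^*(y-\Phi_t\alpha_*)-\lambda\alpha_*.$$
Since $(I-H_t)^2\preceq I-\omega H_t$, Young's inequality gives
$$
\|\tilde\alpha^{t+1}\|^2\le\|\tilde\alpha^t\|^2-\tfrac\omega2\|H_t^{1/2}\tilde\alpha^t\|^2+C\|H_t^{-1/2}\zeta_t\|^2 .
$$
Now $\|H_t^{-1/2}\Phi_t^*\|_{\rm op}\le C$ and $H_t\succeq\lambda I$. By Proposition 2, w.h.p.,
$$
\|H_t^{-1/2}\zeta_t\|^2\le Cd^{-c}+C\min\Big\{\|y-f_{\mathcal Q}\|_t^2,\ \lambda^{-1}\|\Phi_t^*(y-f_{\mathcal Q})\|^2\Big\}.
$$
The first entry of the minimum has bounded expectation. On a fresh batch, the second has expectation at most
$$\lambda^{-1}\big(\mathbb E\|\Phi^*(f_*-f_{\mathcal Q})\|^2+C/b\big)\le CM^{-4}.$$
Summing the energy inequality over one period, we conclude that
$$
\sum_{t<M}\Big(\|H_t^{1/2}\tilde\alpha^t\|^2+\|H_t^{-1/2}\zeta_t\|^2\Big)=O_{\mathbb P}(t_2+M^{-3}).\tag{17}
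$$

**Step 2. Passing to the population.** On a fresh batch, conditionally on $W_\star$, the matrix $H_t$ is an average of $b$ i.i.d. positive matrices with mean $\lambda I+s\Phi^*\Phi$. After whitening by this mean, they have norm at most $C/\lambda$. Since $b\lambda=M^4\gg\log N$, the Chernoff inequality gives, w.h.p., $s\Phi^*\Phi\preceq2H_t$ on all fresh batches.

In case (a), batch $0$ is fresh and $t_2=0$, so (17) proves the claim.

In case (b), $t_2=o(M)$. By (17), some fresh $t$ has $\|\Phi\tilde\alpha^t\|_{L^2}=o_{\mathbb P}(1)$. Also by (17) and the Cauchy–Schwarz inequality,
$$\|\tilde\alpha^0-\tilde\alpha^t\|\le\sum_{t'<M}\|H_{t'}\tilde\alpha^{t'}-\zeta_{t'}\|=O_{\mathbb P}(M).$$
By (14), $M\|\Phi\|_{\rm op}\to0$, and the claim follows. ∎

## D Proof of Theorem 1

Steps 1–3 concern case (b). They show that SGD follows the label-free process for a random value $\hat\xi$ of the parameter. Step 4 applies to both cases. We work on the events of Appendix A, and on the event $\|g^0\|\le2rN^{-1/2}$.

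**Step 1. The parameter $\hat\xi$.** Define
$$L_t=(1-\omega)I-s\Phi_{t,W^0}^*\Phi_{t,W^0},\qquad L=-\rho\,\Pi+(1-\omega)(I-\Pi).$$
Let $t_1=O(\log d)$ be the first time at which $\nu\rho^{t}\ge N^{-1/4}$. By (7), $\|L_t-L\|_{\rm op}\le d^{-c}$. Hence, for $t'\le t\le t_1$,
$$
\|L_{t-1}\cdots L_{t'}-L^{t-t'}\|_{\rm op}=o(\rho^{t-t'}).\tag{18}
$$
Consider the two linear iterations
$$
\tilde g^{t+1}=L_t\tilde g^t+s\nu\,\Phi_{t,W^0}^*y,\quad\tilde g^0=g^0,\qquad\qquad\pi^{t+1}=L_t\pi^t,\quad\pi^0=\nu\mathbf 1.
$$
Set $\hat\xi=\langle\mathbf 1,\tilde g^{t_1}\rangle/\langle\mathbf 1,\pi^{t_1}\rangle$.

Given $W^0$ and the data, $\hat\xi$ is an affine function of $a^0$, and so is Gaussian. Its variance is $\|\mathcal L^*\mathbf 1\|^2/\langle\mathbf 1,\mathcal L\mathbf 1\rangle^2$, where $\mathcal L=L_{t_1-1}\cdots L_0$. By (18), this variance is $1+o(1)$, and the mean is at most $C\sum_t\rho^{-t}\|y\|_t=O_{\mathbb P}(1)$ in absolute value. Thus $1/K\le|\hat\xi|\le K$ with probability arbitrarily close to one, for $K$ large.

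Fix $\epsilon>0$. Let $\mathcal E(\xi)$ be the event that, for the parameter $\xi$, the conclusions of Proposition 1, (10) and (14) hold, and $\|\Phi\alpha^0_\circ-f_{\mathcal Q}\|_{L^2}\le\epsilon$. This event depends only on $W^0$ and the data. The conditional density of $\hat\xi$ is at most one, so
$$
\mathbb P\big(\mathcal E(\hat\xi)^c,\ 1/K\le|\hat\xi|\le K\big)\le o(1)+\int_{1/K\le|\xi|\le K}\mathbb P(\mathcal E(\xi)^c)\,d\xi=o(1).
$$
From now on we take $\xi=\hat\xi$, and assume that $\mathcal E(\xi)$ holds and $1/K\le|\xi|\le K$. The remaining argument is deterministic.

**Step 2. The linear phase.** The difference $E^t=\tilde g^t-\xi\pi^t$ satisfies $\Pi E^{t_1}=0$, $\|(I-\Pi)E^0\|\le2rN^{-1/2}$, and
$$
\|E^{t+1}-LE^t\|\le d^{-c}\|E^t\|+C\nu M .
$$
Solve for $(I-\Pi)E^t$ forward in time, and for $\Pi E^t$ backward in time. Both recursions contract, because $1-\omega<1<\rho$. This gives $\max_{t\le t_1}\|E^t\|\le CrN^{-1/2}$. In particular $\|\tilde g^t\|\le C\ell_t$, where $\ell_t=\nu\rho^t+rN^{-1/2}$.

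We now compare $g^t$ with $\tilde g^t$. Suppose that $\|g^{t'}-\tilde g^{t'}\|\le\ell_{t'}$ for all $t'<t$. By (3), $r\|W^{t'}-W^0\|\le C\ell_{t'}^2\log d$ for $t'\le t$. By (2) and (18),
$$
\|g^t-\tilde g^t\|\le C\log d\sum_{t'<t}\rho^{t-t'}\ell_{t'}^3\le\nu\rho^t\,d\,N^{-1/2}.
$$
The last inequality uses $\ell_{t'}^3/(\nu\rho^{t'})\le Cr^2N^{-1/2}$. This closes the induction up to time $t_1$. The same argument compares $g^{t,\xi}$ with $\xi\pi^t$. Therefore
$$
\|g^{t_1}-g^{t_1,\xi}\|+r\|W^{t_1}-W^{t_1,\xi}\|\le CrN^{-1/2}.\tag{19}
$$
In the scalar recursion, $q_t\le2q_0$ up to time $t_1$. Hence $t_1<t_*$ and $\Gamma_{t_1}\asymp N^{-1/4}$.

**Step 3. The catapult.** For $t_1\le t\le t_2$ we have $\Gamma_t\ge cN^{-1/4}$, so $\nu M/\Gamma_t\le N^{-1/2}$. Put
$$X_t=\|g^t-g^{t,\xi}\|/\Gamma_t,\qquad Y_t=r\|W^t-W^{t,\xi}\|.$$
Subtract the two instances of (1). As long as $X_t\le1$,
$$
X_{t+1}\le(1+d^{-c})X_t+C(Y_t+N^{-1/2}),\qquad Y_{t+1}\le Y_t+C\Gamma_t^2\,(X_t+Y_t+N^{-1/2}).
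$$
The first bound uses (2), (10) and Lemma 2(iii). For the second, change the factors $g_j$, $F-\nu y$ and $\sigma'(h_j)$ to their label-free values, in that order. Then use (2), together with $\max_j|g_j^{t,\xi}|+\sup_x|F^{t,\xi}(x)|\le C\Gamma_t$.

Let $Z_t=dN^{-1/4}+\max_{t_1\le t'\le t}Y_{t'}$. By (19) and the two bounds, $X_t$ and $X_{t+1}$ are at most $CZ_t\log d$, and $Z_{t+1}\le(1+C\Gamma_t^2\log d)Z_t$. By (8), (9) and Lemma 2(i),
$$
\sum_t\log(1+C\Gamma_t^2\log d)\le(1+o(1))(\log\Gamma_*)^2\Big(\frac2{\log\rho}+\frac1{\log(1/\theta)}\Big)\le2\log d .
$$
Hence $Z_t\le Cd^3N^{-1/4}$, and $X_t\le1$ throughout. We have shown that
$$
\|g^{t_2}\|\le CN^{-1/4},\qquad r\|W^{t_2}-W_\star\|\le Cd^3N^{-1/4}.\tag{20}
$$
In case (a), (20) holds trivially, since $t_2=0$ and $W_\star=W^0$.

**Step 4. The first layer stops moving.** Let $t\ge t_2$, and suppose that $r\|W^{t'}-W_\star\|\le N^{-1/5}$ for $t_2\le t'\le t$. By (2) and (14), at each of these times,
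$$
\|(1-\omega_{t'})I-s\Phi_{t',W^{t'}}^*\Phi_{t',W^{t'}}\|_{\rm op}\le1-\lambda .
$$
Therefore $\|g^{t'}\|\le CN^{-1/4}+C\nu M/\lambda\le CN^{-1/4}$. By (3) and (20),
$$
r\|W^{t+1}-W_\star\|\le Cd^3N^{-1/4}+CTN^{-1/2}\le N^{-1/5}.
$$
By induction, the bound holds up to time $T$.

Now let $\alpha^t=g^t/\nu$, so that $\hat f=\Phi_{W^T}\alpha^T$ and $\|\alpha^M\|\le N$. For $t\ge M$, the contraction above and (2) give
$$
\|\alpha^{t+1}-\alpha_\circ^{t+1}\|\le(1-\lambda)\|\alpha^t-\alpha_\circ^t\|+CnN^{-1/5}.
$$
Since $\lambda(T-M)\ge M^6/2$ and $\alpha^T_\circ=\alpha^0_\circ$,
$$
\|\alpha^T-\alpha_\circ^0\|\le2Ne^{-M^6/2}+Cn^2N^{-1/5}=o(1).
$$
Using (2) and $\|\alpha_\circ^0\|\le n$ once more, we get $\|\hat f-\Phi\alpha_\circ^0\|_{L^2}=o(1)$.

In case (a), Proposition 3 completes the proof. In case (b), the event $\mathcal E(\hat\xi)$ gives $\|\hat f-f_{\mathcal Q}\|_{L^2}\le\epsilon+o(1)$. Since $\epsilon$ and $K$ are arbitrary, the theorem follows. ∎

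## E Proof of Theorem 2

Condition on the covariates. Let $\mathcal N_k\subseteq V_k$ be the subspace of functions that vanish at $x_1,\dots,x_n$. Its dimension is at least $B_k-n$. Let $p$ be the projection of $f_*$ onto $\bigoplus_k\mathcal N_k$.

The reflection $f_*\mapsto f_*-2p$ preserves both the prior and the labels. By the parallelogram identity,
$$
\mathbb E\|\tilde f-f_*\|_{L^2}^2=\tfrac12\,\mathbb E\big[\|\tilde f-f_*\|_{L^2}^2+\|\tilde f-f_*+2p\|_{L^2}^2\big]\ge\mathbb E\|p\|_{L^2}^2=\sum_k\varrho_k^2\,\frac{\dim\mathcal N_k}{B_k}.
$$
The bound on $\dim\mathcal N_k$ gives the claim. ∎
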